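# Significance-based community detection is valid for computational reasons

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing-based community extraction reports node sets whose members are all significantly connected to the set itself, after a Benjamini–Hochberg correction at level $\alpha$. The same edges are used to choose the set and to test it, so it is not clear that $\alpha$ controls any error. We show that it can, but only because the search is limited. First, a null network from the continuous configuration model typically contains a stable community of linear size. Second, in the Gaussian form of the model, no procedure can find such a set of size $k$ in $k/\ell^7$ adaptive rounds of tests, where $\ell=\log(n/\alpha k)$, provided $\alpha$ is at most a fixed inverse power of $\ell$. When true communities are present, the proportion of background nodes that such a procedure attaches to them is at most $(1+\varepsilon)\alpha$. Third, a logarithmic condition on $\alpha$ is necessary. The error guarantee extends to the sparse model, with fewer rounds, when the test statistics carry a vanishing amount of noise.

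## 1 Introduction

Community detection is used to reduce a large network to a short list of node sets that deserve further study. Such a list is useful only if it did not arise by chance, and chance is a serious explanation: even random graphs have partitions of high modularity (Guimerà et al., 2004).

Testing-based extraction methods were designed with this concern in mind. They include OSLOM (Lancichinetti et al., 2011), ESSC (Wilson et al., 2014) and, for weighted networks, CCME (Palowitch et al., 2018). The last two test every node against a candidate set, replace the set by the nodes selected by the procedure of Benjamini and Hochberg (1995), and repeat. They report fixed points of this update, called *stable communities*. The same design has been used for correlation data (Bodwin et al., 2018; Dewaskar et al., 2023).

The purpose of these methods is that a reported community can be called significant. Existing theory does not justify this. Palowitch et al. (2018) calibrate the tests for a set chosen *independently* of the network, and they prove that true communities are stable. A reported set, however, has been selected precisely because it passes the tests.

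This article makes three contributions. (i) We show that stability alone is not evidence of structure, since null networks contain large stable communities. (ii) We show that, under a logarithmic condition on $\alpha$, these sets cannot be found by any procedure with a limited number of rounds of tests, and that the false discovery proportion is then essentially at its nominal level. (iii) We show that some logarithmic condition is needed. The second result is the main one. It is a finite-sample bound that requires no sample splitting, no regularity of the search, and no complexity-theoretic conjecture. The null parameters are treated as known throughout.

### 1.1 Paper organization

Section 2 gives the model, and Section 3 defines the tests and the class of procedures. Section 4 states the results and compares them with earlier work. Section 5 discusses their limits. The proofs are in Appendices A–D.

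### 1.2 Notation and terminology

The node set is $N=\{1,\dots,n\}$, and $1_S$ is the indicator vector of $S\subseteq N$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a projection $P$, put $P^\perp=I-P$. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

Let $\bar\Phi$ be the standard normal upper tail and $\tau=\bar\Phi^{-1}$. For $t\ge6$ and $h\ge0$, the usual bounds on Mills' ratio give

$$t^{-2}e^{-t^2/2}\le\bar\Phi(t)\le e^{-t^2/2},\qquad \bar\Phi(t+h)\le e^{-th}\bar\Phi(t),\qquad \bar\Phi(t-h)\le e^{2th}\bar\Phi(t).\tag{1}$$

## 2 The null model

### 2.1 Model statement

The continuous configuration model of Palowitch et al. (2018) is specified by degrees $\mathbf d$, strengths $\mathbf s$, and a distribution $F$ on $[0,\infty)$ with mean one and variance $\kappa$. Put $r_{uv}(\mathbf d)=d(u)d(v)/\sum_{v'}d(v')$, and define $r_{uv}(\mathbf s)$ likewise. Independently for $u<v$, draw $A_{uv}\sim\mathrm{Bernoulli}(r_{uv}(\mathbf d))$ and $\xi_{uv}\sim F$. The edge weights are

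$$W_{uv}=W_{vu}=A_{uv}\xi_{uv}\,r_{uv}(\mathbf s)/r_{uv}(\mathbf d),\qquad W_{uu}=0 .$$

**Assumption 1.** The ratios $\max\mathbf d/\min\mathbf d$ and $\max\mathbf s/\min\mathbf s$ are bounded. The average degree $\lambda_n$ satisfies $\lambda_n\to\infty$ and $\lambda_n=o(n)$.

**Assumption 2.** $F$ is fixed and has bounded support.

Under these assumptions we speak of the *sparse model*. Its standardized weight matrix $X$ is symmetric, has zero diagonal, and has entries

$$X_{uv}=\frac{A_{uv}\xi_{uv}-r_{uv}(\mathbf d)}{\sqrt{(1+\kappa)\,r_{uv}(\mathbf d)}},\qquad u<v.$$

These satisfy

$$\mathbb EX_{uv}=0,\qquad \mathbb EX_{uv}^2=1-O(\lambda_n/n),\qquad |X_{uv}|=O\big(\sqrt{n/\lambda_n}\big).\tag{2}$$

Let $w_u$ be proportional to $s(u)/\sqrt{d(u)}$, scaled so that $1\le w_u\le\Lambda$ for a constant $\Lambda$. Then $W_{uv}-\mathbb EW_{uv}$ is a fixed positive multiple of $w_uw_vX_{uv}$.

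In the *Gaussian model*, $w\in[1,\Lambda]^n$ is given and $X$ is replaced by a symmetric matrix $G$. The entries of $G$ are independent, $\mathcal N(0,1)$ above the diagonal and $\mathcal N(0,2)$ on it. We call the sparse model *homogeneous* if $\mathbf d$ and $\mathbf s$ are constant, and the Gaussian model homogeneous if $w\equiv1$.

### 2.2 Background nodes

To allow real structure, fix a set $N_0\subseteq N$ of *background nodes*. Entries of $X$ with an endpoint in $N_0$ follow the null model. All other entries are arbitrary fixed numbers. By conditioning, they may also be random and independent of the rest. The *false discovery proportion* of a non-empty set $B$ is $\mathrm{FDP}(B)=|B\cap N_0|/|B|$. The *global null* is the case $N_0=N$.

## 3 Test statistic and testing procedures

For $B\subseteq N$, let $x_B$ be the vector equal to $w_u$ on $B$ and to zero elsewhere. The CCME statistic $\sum_{v\in B}W_{uv}$ is an increasing affine function of

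$$z(u,B)=(Xx_B)_u/\|x_B\| .$$

In the sparse model, $p(u,B)$ is the exact null probability of a value at least as large as the observed one. In the Gaussian model we set $p(u,B)=\bar\Phi(z(u,B))$. By (2) and the Berry–Esseen theorem, for fixed $\rho>0$ the sparse p-values satisfy

$$p(u,B)=\bar\Phi(z(u,B))+o(1)\quad\text{uniformly over } X,\ u\text{ and }|B|\ge\rho n.\tag{3}$$

Let $p_{(1)}\le\dots\le p_{(n)}$ be the ordered p-values for $B$, and let $j$ be the largest index with $p_{(j)}\le\alpha j/n$. The update $U_\alpha(B)$ consists of the $j$ nodes with the smallest p-values, and is empty if there is no such index. A non-empty set is a *stable community* if $U_\alpha(B)=B$. The *stable community search* (SCS) iterates $U_\alpha$ from an initial set.

We call a non-empty set $B$ *certified* at level $\alpha$ if

$$p(u,B)\le\alpha|B|/n\quad\text{for every }u\in B .$$

Every stable community is certified. The condition resembles the self-consistency of Blanchard and Roquain (2008), except that here the p-values depend on the selected set.

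> **Testing procedure with $T$ rounds**
> 1. For $i=1,\dots,T$, choose $v_i\in\mathbb R^n$ and observe $Xv_i$.
> 2. Output a set $B\subseteq N$.
>
> Every choice is an arbitrary measurable function of the earlier observations and of independent randomness.

The choice $v_i=x_B$ returns all $n$ p-values for $B$, so one update costs one round. The class contains SCS with any rule for restarting or for varying the level. It also contains power iterations, approximate message passing, and the inspection of individual rows. Computation between rounds is unrestricted, and $n$ rounds reveal the whole network.

These definitions lead to three questions:

1. Does a network without community structure have stable communities?
2. If it does, is there an error guarantee for the sets that a procedure actually finds?
3. How must $\alpha$ be chosen for such a guarantee to hold?

## 4 Theoretical Results

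### 4.1 Stable communities under the null

The answer to the first question is yes, even with exact p-values.

**Theorem 1.** *Fix $\alpha\in(0,1/10]$. There is $\rho_\alpha>0$, equal to $\alpha^{10}$ for all small enough $\alpha$, such that the following hold under the global null.*

*(a) In the homogeneous sparse model with $F$ free of atoms, a stable community with at least $\rho_\alpha n$ nodes exists with probability at least $1-\alpha^2-o(1)$.*

*(b) In the homogeneous Gaussian model, a certified set with at least $\rho_\alpha n$ nodes exists with high probability.*

Appendix A contains the proof. The theorem shows that a guarantee covering *all* stable communities of size at least $\rho n$ would force $\alpha$ to be polynomially small in $\rho$.

### 4.2 False discovery control

The main result replaces this polynomial correction with a logarithmic one.

**Theorem 2.** *Fix $\Lambda\ge1$ and $\varepsilon\in(0,1)$. There is a constant $a\ge8$ with the following property. Let $1\le k\le n$, put $\ell=\log(n/\alpha k)$, and suppose that*

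$$\alpha\le1/a\qquad\text{and}\qquad\alpha\,\ell^{\,a}\le1.\tag{4}$$

*In the Gaussian model, let $B$ be the output of any procedure with $1\le T\le k/\ell^7$ rounds. Then for every fixed $C\subseteq N\setminus N_0$,*

$$\mathbb P\big(B\text{ is certified},\ |B|=k,\ B\setminus N_0=C,\ \mathrm{FDP}(B)>(1+\varepsilon)\alpha\big)\le2e^{-\alpha k/a}.$$

The proof is in Appendix B. Under the global null, $C$ is empty and the theorem bounds the Type I error. For example, take $\alpha=(\log n)^{-2a}$ and sum over $k$. With high probability, a procedure with $T$ rounds does not output a certified set with more than $T(\log n)^{3a}$ nodes.

Because the bound is exponential, it also covers many searches at once. Fix a bounded number of true communities in $N\setminus N_0$. Call $B$ *$(\rho,\gamma)$-misleading* if

- $B$ is certified and $|B|\ge\rho n$;
- $B\setminus N_0$ differs in at most $\gamma n$ nodes from a union of true communities, possibly empty;
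- $\mathrm{FDP}(B)>(1+\varepsilon)\alpha$.

Under the global null, every stable community with at least $\rho n$ nodes is misleading.

**Corollary 3.** *Fix $\alpha$ and $\rho$ satisfying (4) with $\ell=\log(1/\alpha\rho)$. There is $\gamma>0$ such that the following holds in the Gaussian model for large $n$. Given any $e^{\gamma n}$ procedures with at most $\gamma n$ rounds each, the probability that one of them outputs a $(\rho,\gamma)$-misleading set is at most $e^{-\gamma n}$.*

For small $\gamma'>0$ there are fewer than $e^{\gamma n}$ sets of size at most $\gamma'n$. The corollary therefore applies to SCS, run for $\gamma n$ iterations, from all such initial sets simultaneously. The initial set may thus be chosen after inspecting the entire network.

### 4.3 The sparse model

In the sparse model, one exact real-valued answer can encode a whole row, so precision must be limited. A *round with noise $\eta$* takes $v\in[-\Lambda,\Lambda]^n$ and returns $Xv/\sqrt n+\eta\zeta$, where $\zeta$ has fresh independent standard logistic entries.

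**Theorem 4.** *The conclusion of Corollary 3 holds in the sparse model for procedures with $T_n\ge1$ rounds of noise $\eta_n$, provided that $\eta_n\to0$ and*

$$T_n/\eta_n=o\big(\min\{\lambda_n^{1/6},\ (n/\lambda_n)^{1/2}\}\big).$$

The proof is in Appendix C. If $\lambda_n\le n^{3/4}$, one may take $T_n=1/\eta_n=\lfloor\lambda_n^{1/13}\rfloor$. The noise changes each z-statistic of a linear-size set by $o_P(1)$, and certification still refers to the exact p-values.

### 4.4 Necessity of a logarithmic correction

**Theorem 5.** *There is an absolute constant $a_0$ such that the following holds for each fixed $\alpha\in(0,1/2]$. In the homogeneous Gaussian model under the global null, a polynomial-time procedure with $O(n^{4/5})$ rounds outputs, with high probability, a certified set with at least $e^{-a_0/\alpha}n$ nodes.*

The proof is in Appendix D. The set it produces has $\alpha\ell\le a_0+1$, so the exponent of $\ell$ in (4) cannot be lowered below one. For small fixed $\alpha$, our results give the following picture of the null Gaussian network.

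| Range of $\rho$ | Certified sets with at least $\rho n$ nodes |
|---|---|
| $\rho\le\exp(-a_0/\alpha)$ | exist, and can be found in $o(n)$ rounds |
| $\alpha^{-1}\exp(-\alpha^{-1/a})\le\rho\le\alpha^{10}$ | exist, but finding one takes $\Theta(n)$ rounds |

### 4.5 Connection to dense submatrices and related work

Let $\bar z(B)$ be the average of $z(u,B)$ over $u\in B$. Maximizing it is the principal version of the large average submatrix problem (Bhamidi et al., 2017; Erba et al., 2023). For small submatrices, Gamarnik and Li (2018) analyzed a greedy algorithm with leading constant $4/3$. Bhamidi et al. (2025) proved this constant optimal among online algorithms, which see the matrix in a fixed order and commit as they go. Theorem 2 gives the same constant for arbitrary adaptive searches at linear size, with a vanishing additive error.

**Corollary 6.** *Consider the homogeneous Gaussian model under the global null. Fix $\delta>0$ and then a small enough $\rho>0$. Any procedure with $o(n)$ rounds that outputs a set of size $\lceil\rho n\rceil$ has, with high probability,*

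$$\bar z(B)\le\tfrac43\sqrt{2\log(1/\rho)}+\delta .$$

*A procedure with a bounded number of rounds attains $\frac43\sqrt{2\log(1/\rho)}-\delta$.*

A bound of this kind is too weak to give Theorem 2. At a polylogarithmic level, certification requires z-statistics of only $\sqrt{2\log(1/\rho)}+o(1)$, far below the attainable average. The difficulty lies in making *every* member significant.

The closest result in spirit is that of Huang and Sellke (2025b). Following a conjecture of Behrens et al. (2022), they prove that low-degree algorithms cannot find local optima of the Sherrington–Kirkpatrick model whose local fields are bounded away from zero. Their argument uses this gap and the noise stability of the algorithm. A certified set need not have a gap between members and non-members, and a testing procedure need not be noise stable. In adaptive data analysis, Hardt and Ullman (2014) showed that computational limits can obstruct validity. Here they are its source.

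## 5 Discussion

The results explain in what sense a stable community is significant. Null networks have stable communities, so their existence is not evidence against the null. The evidence is that one was found with few rounds of tests. The requirement that all members pass, which is built into the fixed-point definition, is what the proof uses.

The results have several limits. The constants are large and give no numerical guarantee at $\alpha=0.05$, and the best exponent in (4) is unknown. Theorem 5 produces certified sets, which need not be stable. Theorem 2 assumes that the non-background part of the output comes from a moderately small family, and it does not cover searches of unlimited length. In the sparse model we need noise, fewer rounds, and comparable degrees. Removing these restrictions, and allowing estimated null parameters, would extend the guarantee to CCME exactly as it is implemented.

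## Appendix A. Proof of Theorem 1 and a supporting lemma

In this appendix the model is homogeneous and $N_0=N$. Put $Y(B)=\sum_{u<v,\ u,v\in B}X_{uv}$. Estimates like the next one are known (see Gamarnik et al., 2021). We give a short proof that combines the method of Frieze (1990) with Lindeberg replacement (Chatterjee, 2006).

**Lemma 7.** *Fix $\rho\in(0,1/2]$ and let $k=\lceil\rho n\rceil$. In both models, with high probability,*

$$\Big|k^{-3/2}\max_{|B|=k}Y(B)-\sqrt{\log(1/\rho)}\Big|\le1 .$$

**Proof.** By the Efron–Stein inequality the maximum has variance $O(n^2)$, so it suffices to estimate its mean.

Consider the Gaussian model. The standard bound on a maximum of Gaussians shows that the mean is at most $k^{3/2}\sqrt{\log(e/\rho)}$.

For the lower bound, put $y=\sqrt{2k\log(n/k)}$ and $\tilde Y(B)=Y(B)/\binom k2^{1/2}$. Let $Z$ count the $k$-sets with $\tilde Y(B)\ge y$. Two sets sharing $j$ nodes have correlation $r\le(j/k)^2$, so $r/(1+r)\le j/2k$. By considering their sum, both are counted with probability at most

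$$e^{-y^2/(1+r)}\le e^{-y^2}(n/k)^j .$$

The fraction of pairs sharing $j$ nodes is at most $\binom kj(k/n)^j$. With (1), this gives $\mathbb EZ^2\le2^ky^4(\mathbb EZ)^2$, and so $\mathbb P(\max\tilde Y\ge y)\ge2^{-k}y^{-4}$. Gaussian concentration now implies $\mathbb E\max\tilde Y\ge y-\sqrt{2\log(2^ky^4)}$. Hence

$$\mathbb E\max Y\ge k^{3/2}\big(\sqrt{\log(1/\rho)}-\sqrt{\log2}-o(1)\big).$$

For the sparse model, take $\beta=b/\sqrt n$. The function $\beta^{-1}\log\sum_{|B|=k}e^{\beta Y(B)}$ is within $n^{3/2}/b$ of the maximum. Its second and third derivatives in any one entry are bounded by $\beta$ and $\beta^2$. By (2), replacing the entries one at a time by Gaussians changes its mean by

$$O\big(n^2(\beta\lambda_n/n+\beta^2\sqrt{n/\lambda_n})\big)=o(n^{3/2}).$$

Let $b\to\infty$. ∎

### A.1 Completing the proof of Theorem 1

Choose $\rho$ so small that

$$\sqrt{\log(1/\rho)}\ge\tfrac23\sqrt{2\log(1/\alpha\rho)}+3 .$$

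Then choose $\rho_\alpha<\rho$ with $\rho_\alpha^{3/2}(\sqrt{\log(1/\rho_\alpha)}+1)<\rho^{3/2}$. Since $\frac23\sqrt{20}<3$, the values $\rho=\alpha^9$ and $\rho_\alpha=\alpha^{10}$ work for small $\alpha$. Put $k_0=\lceil\rho_\alpha n\rceil$.

We begin with (a). A sum of at least $k_0$ entries of $X$ has only one atom. It lies at the minimum and has vanishing mass. So for $k_0<j\le n$ there is a number $h_j$ that a sum of $j-1$ entries exceeds with probability exactly $\alpha j/n$. By (3), $h_j=\sqrt j\,\tau(\alpha j/n)+o(\sqrt n)$ uniformly. Let $B^*$ maximize

$$\Psi(B)=Y(B)-\sum_{j=k_0+1}^{|B|}h_j$$

over sets with at least $k_0$ nodes, breaking ties by a fixed order.

*Step 1: $B^*$ has more than $k_0$ nodes.* Since $\tau(p)\le\sqrt{2\log(1/p)}$, comparison with an integral gives, for large $n$,

$$\sum_{j=k_0+1}^{\lceil\rho n\rceil}h_j\le(\rho n)^{3/2}\Big(\tfrac23\sqrt{2\log(1/\alpha\rho)}+1\Big).$$

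By Lemma 7, with high probability $\Psi(B^*)\ge(\rho n)^{3/2}$, while every set of size $k_0$ has a smaller value. Assume this, and put $k=|B^*|$.

*Step 2: single moves.* Removing a member cannot increase $\Psi$, so $p(u,B^*)\le\alpha k/n$ for $u\in B^*$. Adding a non-member cannot increase $\Psi$, so $p(u,B^*)\ge\alpha(k+1)/n$ for $u\notin B^*$. Thus $B^*$ is stable unless, for some $j\ge1$, there is a set $S$ of $j$ non-members whose p-values all lie in $[\alpha(k+1)/n,\ \alpha(k+j)/n]$.

*Step 3: leaving $S$ out.* Fix $S$ of size $j$, and let $B^*_{-S}$ be the maximizer among sets disjoint from $S$. If $S\cap B^*=\emptyset$, then $B^*=B^*_{-S}$. The set $B^*_{-S}$ does not depend on the edges at $S$. Given this set, the p-values $p(u,B^*_{-S})$ for $u\in S$ are therefore independent, with density one on $[0,\alpha]$. The exception in Step 2 thus has probability at most

$$\sum_{j\ge2}\binom nj\Big(\frac{\alpha(j-1)}n\Big)^j\le\frac{\alpha^2}2+\sum_{j\ge3}\frac{(e\alpha)^j}{4e}\le\alpha^2 .$$

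This proves (a).

For (b), use $h_j=\sqrt j\,\tau(\alpha j/n)+\log n$. Step 1 is unchanged. With high probability $\max_u|G_{uu}|\le\log n$, and then the first part of Step 2 shows that $B^*$ is certified. ∎

## Appendix B. Proof of Theorem 2 and supporting propositions

Until Section B.2 the procedure is applied to $X=G$. For fixed $k$, $t$ and $C\subseteq N$, consider the following event on its output:

$$\mathcal A(k,t,C)=\{|B|=k,\ B\supseteq C,\ z(u,B)\ge t\text{ for all }u\in B\setminus C\}.$$

Write $d=k-|C|$.

**Proposition 8.** *There are $a_1$ and $t_0$, depending only on $\Lambda$, with the following property. Suppose that $t\ge t_0$ and*

$$t^2/2\ge\log(n/k)+a_1\log t,\qquad d\ge a_1kt^{-2}\log t,\qquad1\le T\le k/t^{13}.$$

*Then every procedure with $T$ rounds has $\mathbb P(\mathcal A(k,t,C))\le\exp(-k/t^4)$.*

The idea is to examine the members of $B$ that the procedure locates last. Selecting them from $n$ candidates gives z-statistics of about $\sqrt{2\log(n/k)}$, which is less than $t$. The shortfall must be supplied by parts of $B$ that are still undecided. But leaving part of $B$ undecided lowers the statistics of the members located just before, so those need an even larger undecided part. The requirement doubles at each step back in time until it exceeds the size of $B$.

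Step 1 below is the standard conditioning argument for Gaussian matrices (Bolthausen, 2014; Simchowitz et al., 2018). The greedy construction in Step 3 is in the spirit of Frieze and Kannan (1999). Charging new nodes only for their own entropy is familiar from overlap gap arguments (Wein, 2022; Huang and Sellke, 2025a).

**Proof.** Implied constants depend only on $\Lambda$, and $t_0$ is chosen last. Put $\nu=k/t^4$.

*Step 1: decomposition of $G$.* Condition on the internal randomness. Add the query $x_C$ at the start and the query $x_B$ at the end. We keep the name $T$ for the number of rounds, so now $T\le3k/t^{13}$.

Orthonormalize the queries, replacing any that lies in the span of its predecessors by a new direction. This gives orthonormal $q_1,\dots,q_T$, where $q_i$ is measurable with respect to $\mathcal F_{i-1}=\sigma(Gq_1,\dots,Gq_{i-1})$. Let $P_i$ project on the span of $q_1,\dots,q_i$, with $P_0=0$. Writing $x=x_B$, we have $P_1x_C=x_C$ and $P_Tx=x$.

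Given $\mathcal F_{i-1}$, the matrix $P_{i-1}^\perp GP_{i-1}^\perp$ has the law of $P_{i-1}^\perp G'P_{i-1}^\perp$, for an independent copy $G'$ of $G$. This follows by induction from orthogonal invariance: in a basis beginning with $q_i$, the next answer reveals only the first row and column of that matrix. Hence

$$g_i=P_i^\perp Gq_i+\tfrac12\langle q_i,Gq_i\rangle q_i$$

is conditionally a centered Gaussian vector with covariance $P_i^\perp+\frac12q_iq_i^\top\preceq I$. Moreover,

$$P_{i-1}^\perp GP_{i-1}^\perp=g_iq_i^\top+q_ig_i^\top+P_i^\perp GP_i^\perp .$$

Put $H=\sum_ig_iq_i^\top$. Summing over $i$ gives

$$\langle y,Gx\rangle=\langle y,Hx\rangle+\langle x,Hy\rangle\qquad\text{for all }y\in\mathbb R^n.\tag{5}$$

*Step 2: a uniform bound.* Let $\mathcal V_i$ be a $1/t$-net of the unit ball in the range of $P_i$, determined by $q_1,\dots,q_i$ and of size at most $(3t)^T$. For $v$ in a net, put

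$$E(v)=\{u:v_u>t^{-4}/(4\sqrt k)\},\qquad\hat B(v)=\{u:\Lambda\sqrt k\,v_u>1/2\}.$$

Then $|E(v)|\le16t^8k$. A *pool at time $i$* is the union of $C$ with at most $16t^8$ sets $E(v)$, where $v\in\mathcal V_1\cup\dots\cup\mathcal V_i$. A pool has at most $t^{17}k$ nodes.

Let $\mathcal R_i$ consist of $N$, the pools at time $i$, and the intersections of these pools with the sets $\hat B(v)$ for $v\in\mathcal V_i$. This family is $\mathcal F_{i-1}$-measurable, and $\log|\mathcal R_i|=O(t^8T\log t)\le\nu$. We also have $T\le\nu$ and $\log(n+1)\le\nu$, because $k\ge t^{13}$ and $\log n\le\log k+t^2/2$.

For $S\subseteq N$, let $\Pi_S$ project on the span of $1_S$ and $x_S$. Let $\mathcal E$ be the event that

$$\|\Pi_SHP_{i-1}^\perp\|_F\le\sqrt{2\log\tbinom{|R|}{|S|}}+5\sqrt\nu\qquad\text{for all }1\le i\le T,\ R\in\mathcal R_i,\ S\subseteq R.\tag{6}$$

The square of the left side is $\sum_{j\ge i}\|\Pi_Sg_j\|^2$. Given $\mathcal F_{i-1}$, it is stochastically dominated by a $\chi^2_{2T}$ variable. The left side therefore exceeds $\sqrt{2T}+\sqrt{2b}$ with conditional probability at most $e^{-b}$. Take $b=\log\binom{|R|}{|S|}+4\nu$ and sum over $S$, $R$ and $i$. This gives

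$$\mathbb P(\mathcal E^c)\le T(n+1)e^{-3\nu}\le e^{-\nu}.$$

The rest of the proof is deterministic. We assume that $\mathcal E$ and $\mathcal A(k,t,C)$ both hold, and derive a contradiction.

*Step 3: when members are located.* There are sets $C=R_0\subseteq R_1\subseteq\dots\subseteq R_T$, with $R_i$ a pool at time $i$, such that

$$\|P_i1_V\|\le t^{-4}\sqrt k\qquad\text{for every }V\subseteq B\setminus R_i.\tag{7}$$

To construct $R_i$, begin with $R_{i-1}$. If some $V$ violates (7), there is $v\in\mathcal V_i$ with $\langle v,1_V\rangle>\frac12t^{-4}\sqrt k$. The nodes outside $E(v)$ contribute at most $\frac14t^{-4}\sqrt k$ to this inner product. By the Cauchy–Schwarz inequality, $|V\cap E(v)|>k/(16t^8)$. Add $E(v)$ to the pool and repeat. Each addition absorbs that many new members of $B$, so there are at most $16t^8$ additions over all times.

These pools depend on $B$. This causes no difficulty, since (6) holds for all pools. Applying (7) to $V=B\setminus R_T$ gives

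$$|B\setminus R_T|\le\langle x,1_V\rangle=\langle x,P_T1_V\rangle\le\Lambda k/t^4 .$$

Let $M\ge1$ be a constant to be chosen, and suppose $a_1\ge4M+8$. Put $m_j=2^j\lceil Mkt^{-2}\log t\rceil$, and let $J\ge1$ be the largest index with $m_J\le d$. For $0\le j\le J$ define

$$i_j=\min\{i:|B\setminus R_i|<m_j\},\qquad\Delta_j=\|P_{i_j}^\perp x\|^2 .$$

The quantity $\Delta_j$ measures the part of $B$ that is undecided at time $i_j$. We have $1\le i_J\le\dots\le i_0\le T$. Since $P_1x_C=x_C$,

$$\Delta_0\le\dots\le\Delta_J\le\Lambda^2d<2\Lambda^2m_J.\tag{8}$$

We record two consequences of (6). Put $L=t-(a_1-8)t^{-1}\log t$, so that $t/2\le L\le t$. If $|S|\ge k/t^2$, then $2\log(en/|S|)\le t^2-2(a_1-3)\log t$ and $\nu\le|S|/t^2$. Taking $R=N$ and $i=1$ gives

$$\|\Pi_SH\|_F\le L\sqrt{|S|}.\tag{9}$$

Next, let $R$ be a pool at time $i$, let $s\ge k/t^2$, and let $S\subseteq R$ have at most $s$ nodes. Then $\log\binom{|R|}{|S|}\le20s\log t$, so

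$$\|\Pi_SHP_{i-1}^\perp\|_F=O\big(\sqrt{s\log t}\big).\tag{10}$$

*Step 4: the inequality at one scale.* Fix $1\le j\le J$, and write $m=m_j$, $i=i_j$ and $i'=i_{j-1}$. Choose a set $V$ of size $m$ with

$$B\setminus R_i\subseteq V\subseteq B\setminus R_{i-1}.$$

Since $|B\setminus R_{i'}|<m/2$, we can split $V$ into halves $V_1$ and $V_2$ with $V_1\subseteq R_{i'}$. Put $y=1_V$ and $\Gamma_r=1_{V_r}x^\top+x_{V_r}y^\top$ for $r=1,2$. Every node of $V$ has $z(u,B)\ge t$, so (5) gives

$$tm\|x\|\le\langle H,\Gamma_1\rangle+\langle H,\Gamma_2\rangle+\langle x_{B\setminus V},Hy\rangle,\tag{11}$$

where the first two brackets are Frobenius inner products.

We bound those two terms first. We have $\Gamma_r=\Pi_{V_r}\Gamma_r$, and the non-zero rows of $\Gamma_r$ are the vectors $x+w_uy$ for $u\in V_r$. These satisfy

$$\|x+w_uy\|^2\le\|x\|^2+3\Lambda^2m,\qquad\tfrac12\Delta_{j-1}-\Lambda^2m\le\|P_{i'}^\perp(x+w_uy)\|^2\le2\Delta_{j-1}+2\Lambda^2m .$$

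Apply the Cauchy–Schwarz inequality, using (9) in the first two lines below and (10) at time $i'$ in the third:

$$\begin{aligned}
\langle H,\Gamma_2\rangle&\le\tfrac12Lm\sqrt{\|x\|^2+3\Lambda^2m},\\
\langle H,\Gamma_1P_{i'}\rangle&\le\tfrac12Lm\sqrt{\|x\|^2+4\Lambda^2m-\Delta_{j-1}/2},\\
\langle H,\Gamma_1P_{i'}^\perp\rangle&\le\|\Pi_{V_1}HP_{i'-1}^\perp\|_F\,\|\Gamma_1P_{i'}^\perp\|_F=O\Big(m\sqrt{(\Delta_{j-1}+m)\log t}\Big).
\end{aligned}$$

By concavity of the square root,

$$\langle H,\Gamma_1+\Gamma_2\rangle\le Lm\|x\|\Big(1+\frac{7\Lambda^2m-\Delta_{j-1}/2}{4\|x\|^2}\Big)+O\Big(m\sqrt{(\Delta_{j-1}+m)\log t}\Big).\tag{12}$$

For the last term of (11), write $y=P_{i-1}y+P_{i-1}^\perp y$. By (6) with $R=N$, we have $\|\Pi_{B\setminus V}H\|_F=O(t\sqrt k)$. Together with (7), this gives

$$\langle x_{B\setminus V},HP_{i-1}y\rangle=O(k^{3/2}/t^3)=O(m\sqrt k/t).$$

Now choose $v\in\mathcal V_i$ within $1/t$ of $P_ix/(\Lambda\sqrt k)$. The vectors $\Lambda\sqrt k\,v$ and $x$ differ by at least $1/2$ at each node of $\hat B(v)\triangle B$. Therefore

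$$|\hat B(v)\triangle B|\le4\|\Lambda\sqrt k\,v-x\|^2\le4\Delta_j+4\Lambda^2k/t^2 .$$

Put $\hat R=\hat B(v)\cap R_i$, which belongs to $\mathcal R_i$. Since $B\setminus V\subseteq R_i$, we can write

$$x_{B\setminus V}=x_{\hat R}+x_{S_+}-x_{S_-},\qquad S_\pm\subseteq R_i,\qquad|S_\pm|=O(\Delta_j+m).$$

For any $S$ we have $|\langle x_S,HP_{i-1}^\perp y\rangle|\le\Lambda\sqrt{|S|m}\,\|\Pi_SHP_{i-1}^\perp\|_F$. For $S=\hat R$, use (6) with $R=\hat R$, so that the binomial coefficient equals one. For $S=S_\pm$, use (10). Altogether,

$$\langle x_{B\setminus V},Hy\rangle=O\Big(m\sqrt k/t+(\Delta_j+m)\sqrt{m\log t}\Big).\tag{13}$$

Put $\mu_j=m_j/k$ and $\delta_j=\Delta_j/k$. Insert (12) and (13) into (11), divide by $tm\|x\|$, and use $k\le\|x\|^2\le\Lambda^2k$. We obtain

$$\frac{t-L}t+\frac{\delta_{j-1}}{16\Lambda^2}\le O\bigg(\mu_j+\frac1{t^2}+\frac{\sqrt{(\delta_{j-1}+\mu_j)\log t}}t+(\delta_j+\mu_j)\sqrt{\frac{\log t}{t^2\mu_j}}\bigg).$$

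Recall that $t^{-2}\log t\le\mu_j/M$ and $\delta_{j-1}\le\delta_j$. Each of the last two terms is therefore at most $(\delta_j+\mu_j)/\sqrt M$. So there is $c_0\ge1$, depending only on $\Lambda$, with

$$\frac{(a_1-8)\log t}{t^2}+\frac{\delta_{j-1}}{16\Lambda^2}\le c_0\mu_j+\frac{c_0}{\sqrt M}\,\delta_j.\tag{14}$$

*Step 5: iteration.* Choose $\sqrt M=64\Lambda^2c_0$ and $a_1=8M^{3/2}+8$. Since $\mu_1\le4Mt^{-2}\log t$, multiplying (14) by $64\Lambda^2$ gives

$$\delta_j\ge4\delta_{j-1}+2\sqrt M\mu_1-\sqrt M\mu_j,\qquad1\le j\le J .$$

Thus $\delta_1\ge\sqrt M\mu_1$. If $\delta_{j-1}\ge\sqrt M\mu_{j-1}$, then $\delta_j\ge\sqrt M(4\mu_{j-1}-\mu_j)=\sqrt M\mu_j$. By induction $\Delta_J\ge64\Lambda^2m_J$, which contradicts (8). ∎

### B.1 Few false discoveries

When $d$ is small, the relevant sets do not exist at all. This brings the bound down to the nominal level.

**Proposition 9.** *Fix $\Lambda$ and $\varepsilon\in(0,1)$. There is $a_2\ge4$ with the following property. Suppose (4) holds with $a=a_2$, that $1\le T\le2k/\ell^7$, and that $d>(1+\varepsilon)\alpha k$. Then, with $t=\tau(\alpha k/n)$,*

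$$\mathbb P(\mathcal A(k,t,C))\le2e^{-\alpha k/a_2}.$$

**Proof.** Since $\ell\ge\log a_2$, we can make $t$ as large as needed by increasing $a_2$. By (1), $t^2/2\le\ell\le t^2/2+2\log t$. It follows that

$$\alpha\le t^{-a_2},\qquad t^2/2\ge\log(n/k)+(a_2-2)\log t,\qquad T\le k/t^{13}.$$

*Case 1: $d\ge a_1kt^{-2}\log t$.* Apply Proposition 8.

*Case 2: $k/t^7\le d<a_1kt^{-2}\log t$.* Fix $D\subseteq N\setminus C$ of size $d$. The sum $\sum_{u\in D}z(u,C\cup D)$ is a centered Gaussian with variance at most $d(1+\Lambda^2d/k)$. The probability that it reaches $dt$ for some $D$ is at most

$$\Big(\frac{en}d\,e^{-t^2/2}\,t^{a_1\Lambda^2/2}\Big)^d\le e^{-d}$$

when $a_2$ is large.

*Case 3: $d<k/t^7$.* The variables $z(u,C)$ for $u\notin C$ are independent standard normals. By (1), the expected number that reach $t-t^{-2}$ is at most $e^{2/t}\alpha k\le(1+\varepsilon/4)\alpha k$. By Chernoff's inequality, at most $(1+\varepsilon/2)\alpha k$ of them do so, except with probability $e^{-\varepsilon^2\alpha k/60}$.

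Suppose this bound and $\mathcal A(k,t,C)$ both hold, and put $D=B\setminus C$. Then some $S\subseteq D$ with $|S|\ge\varepsilon d/4$ consists of nodes with $z(u,C)<t-t^{-2}$. Since $Gx_D=Gx_B-Gx_C$ and $\|x_C\|\le\|x_B\|$, we get

$$\langle1_S,Gx_D\rangle\ge|S|\sqrt k/t^2 .$$

For fixed $(S,D)$ the left side has variance at most $2\Lambda^2|S|d$, so this event has probability at most $\exp(-\varepsilon k/(16\Lambda^2t^4))$. There are at most $(2en/d)^d\le\exp(k/t^5)$ pairs. Their total probability is at most $\exp(-k/t^5)$ for large $t$.

In each case the bound is at most $2e^{-\alpha k/a_2}$ once $a_2$ is large. ∎

### B.2 Completing the proofs of Theorem 2 and Corollary 3

Take $a$ to be twice the constant $a_2$ that Proposition 9 gives for $\varepsilon/3$. Realize the null entries of $X$ as entries of $G$. Split a query as $v=v^0+v^1$, with the two parts supported on $N_0$ and on its complement. Then $Xv^0=Gv^0$. The vector $Xv^1$ agrees with $Gv^1$ on $N_0$, and elsewhere it is a fixed function of $v^1$. So one round on $X$ can be simulated by two rounds on $G$.

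For $u\in N_0$, the statistic $z(u,B)$ is the same for $X$ and $G$. The event in Theorem 2 is therefore either empty or contained in $\mathcal A(k,t,C)$ with $d>(1+\varepsilon)\alpha k$. Proposition 9 proves the theorem.

For Corollary 3, sum the bound over the procedures, the sizes $k\ge\rho n$, and the sets $C$ within $\gamma n$ nodes of a union of true communities. There are $\exp(O(n\gamma\log(1/\gamma)))$ terms, each at most $2e^{-\alpha\rho n/a}$. Take $\gamma$ small. ∎

## Appendix C. Proof of Theorem 4

Fix a procedure, a size $k\ge\rho n$, and $C\subseteq N\setminus N_0$ with $k-|C|>(1+\varepsilon)\alpha k$. We show that the event in Theorem 2 has probability at most $e^{-\alpha\rho n/3a}$ in the sparse model, for large $n$ and uniformly in these choices. The union bound of Section B.2 then finishes the proof.

*Step 1: an event determined by the answers.* Put $\alpha'=(1+\varepsilon/3)\alpha$, $t=\tau(\alpha k/n)$ and $t'=\tau(\alpha'k/n)$. There is a constant $\omega>0$ with $t-t'\ge3\omega$ for all $k\ge\rho n$.

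Add a final noisy round with query $x_B$. It gives estimates of $z(u,B)$ with errors at most $\eta_n|\zeta_u|/\sqrt\rho$. Fix a small $\gamma'>0$. Since $\eta_n\to0$, the probability that more than $\gamma'n$ errors exceed $\omega$ is at most $e^{-n}$ for large $n$.

Let $\mathcal D$ be the event that $|B|=k$, $B\setminus N_0=C$, and all but $\gamma'n$ nodes of $B\cap N_0$ have estimates of at least $t-2\omega$. By (3), the probability we want is at most $\mathbb P_{\rm sparse}(\mathcal D)+e^{-n}$.

*Step 2: the Gaussian model.* Here $\mathcal D$ implies, outside an event of probability $e^{-n}$, that $\mathcal A(k,t',C\cup S)$ holds for some $S$ with $|S|\le2\gamma'n$. For small $\gamma'$ we have $k-|C\cup S|>(1+\varepsilon/3)\alpha'k$, and there are at most $e^{\alpha\rho n/2a}$ such sets $S$.

A procedure can add noise to its own answers, so Proposition 9 applies, at level $\alpha'$ and with $\varepsilon/3$. Our choice $a=2a_2$ ensures its hypotheses. Hence

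$$\mathbb P_{\rm Gauss}(\mathcal D)\le3e^{-\alpha\rho n/2a}.$$

*Step 3: comparison.* We use a multiplicative form of Lindeberg replacement. As in differential privacy (see Dwork et al., 2015), the noise makes the likelihood of the answers insensitive to any one entry.

Condition on the internal randomness. The joint density $f$ of the answers is a product of logistic densities. At a fixed sequence of answers, all the queries are fixed. The first three derivatives of the logistic log-density are bounded by one. A given entry of $X$ appears in at most $2(T_n+1)$ factors, each time with coefficient at most $\Lambda/(\eta_n\sqrt n)$.

Put $\beta=2(T_n+1)\Lambda/(\eta_n\sqrt n)$. Differentiating in that entry gives $|\partial^r\log f|\le\beta^r$, and so $|\partial^rf|\le5\beta^rf$, for $r=1,2,3$.

Let $\psi(s)$ be the probability of $\mathcal D$ when this entry equals $s$ and the others have any fixed joint law. Integrating the Taylor expansion of $f$ gives

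$$\psi(s)=\psi(0)\big\{1+b_1s+b_2s^2+O(\beta^3|s|^3e^{\beta|s|})\big\},\qquad|b_2|\le3\beta^2 .$$

We have $\beta\sqrt{n/\lambda_n}\to0$. By (2), replacing one off-diagonal null entry by a Gaussian multiplies the probability of $\mathcal D$ by $1+O(\beta^2\lambda_n/n+\beta^3\sqrt{n/\lambda_n})$. For a diagonal entry the factor is $1+O(\beta^2)$. With $\theta=T_n/\eta_n$, we conclude that

$$\mathbb P_{\rm sparse}(\mathcal D)\le\exp\big\{O(\lambda_n\theta^2+n\theta^3/\sqrt{\lambda_n})\big\}\,\mathbb P_{\rm Gauss}(\mathcal D)=e^{o(n)}\,\mathbb P_{\rm Gauss}(\mathcal D).$$

Steps 1 and 2 now give the claimed bound. ∎

## Appendix D. Proofs of Theorem 5 and Corollary 6, and supporting lemmas

Here $X=G$, $w\equiv1$, $k=\lceil\rho n\rceil$, and $Y$ is as in Appendix A. By standard Gaussian bounds, with high probability

$$\|G\|\le3\sqrt n,\qquad\max_u|G_{uu}|\le\log n,\qquad|Y(S)|\le2|S|^{3/2}\sqrt{\log n}\ \text{ for all }S.\tag{15}$$

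The first lemma is a batch form of the greedy algorithm of Gamarnik and Li (2018). It gains a factor of order $t^2$ in size by testing the same nodes repeatedly.

**Lemma 10.** *Fix $t$ larger than an absolute constant. Put $J=\lfloor t^2/64\rfloor$, and fix $0<\rho\le J\bar\Phi(t)/4$. A procedure with $J$ rounds outputs, with high probability, a set of size $k$ with $Y(B)\ge k^{3/2}(\frac23t-70/t)$.*

**Proof.** Put $b=\lfloor k/J\rfloor$. Let $S_1$ be any set of $b$ nodes, and write $B_j=S_1\cup\dots\cup S_j$. Let $S_{j+1}$ consist of $b$ nodes outside $B_j$ that have $z(u,B_j)\ge t$ and $z(u,B_i)<t$ for all $i<j$.

We check that there are enough such nodes. The choice of $S_j$ uses only entries with an endpoint in $B_{j-1}$. We may therefore attach independent standard Gaussian random walks to the nodes outside $S_1$, so that $\sqrt j\,z(u,B_j)$ follows the walk of $u$ as long as $u\notin B_j$. Let $Z_j$ be one such walk at time $j$, divided by $\sqrt j$.

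Condition on $Z_j=y\in[t,t+1/t]$, and put $s=1-i/j$ for $i<j\le J$. Then $Z_i\sim\mathcal N(y\sqrt{1-s},s)$. Since $s\ge64/t^2$, we have $t-y\sqrt{1-s}\ge ts/4$. So $Z_i\ge t$ has conditional probability at most $e^{-t^2s/32}\le e^{-2(j-i)}$. By (1), the probability that $Z$ first reaches $t$ at time $j$ is at least

$$(1-e^{-1})\Big(1-\sum_{r\ge1}e^{-2r}\Big)\bar\Phi(t)\ge\bar\Phi(t)/2 .$$

A node whose walk has this property has not been selected earlier. The law of large numbers shows that each step succeeds with high probability.

The entries inside $S_j$ are independent of its selection, so $Y(S_j)=O_P(n)$. Therefore

$$Y(B_J)\ge\sum_{j<J}bt\sqrt{jb}-O_P(n)\ge k^{3/2}\big(\tfrac23t-t/J\big)-O_P(n).$$

Add fewer than $J$ arbitrary nodes to reach size $k$. By (15) this changes $Y$ by $O(n)$. Finally, $t/J\le65/t$ for large $t$. ∎

**Lemma 11.** *Fix $\alpha\in(0,1/2]$, $\rho\in(0,1)$ and $t_1\ge\max\{\tau(\alpha\rho/4),6\}$. There is a procedure with $O(n^{4/5})$ rounds that does the following on the event (15), for large $n$. Given any set of size $k$ with $Y(B)\ge k^{3/2}(\frac23t_1+2/t_1)$, it outputs a subset that is certified at level $\alpha$ and has at least $\rho^{3/2}n/(2t_1)$ nodes.*

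**Proof.** Put $h_j(\beta)=\sqrt j\,\tau(\beta j/n)$ and $\Psi(B)=Y(B)-\sum_{j\le|B|}h_j(\alpha/4)$. By (1), $\tau(\alpha\rho s/4)\le t_1+t_1^{-1}\log(1/s)$ for $s\le1$. Hence

$$\sum_{j\le k}h_j(\alpha/4)\le k^{3/2}\big(\tfrac23t_1+1/t_1\big),$$

and the initial set has $\Psi\ge k^{3/2}/t_1$.

Every move below increases $\Psi$. Since $\Psi(B)\le Y(B)\le2\sqrt n|B|$, the size never falls below $\rho^{3/2}n/(2t_1)$. For $j$ in this range, the thresholds $h_j(\alpha)<h_j(\alpha/2)<h_j(\alpha/4)$ are separated by at least $c\sqrt n$, for a constant $c>0$. Each changes by $o(\sqrt n)$ when $j$ changes by $o(n)$. Call $(G1_B)_u$ the *score* of $u$.

*Phase 1.* While at least $m=\lceil\sqrt n\rceil$ members have score below $h_{|B|}(\alpha/2)$, remove $m$ of them. By (15), this increases $\Psi$ by at least $(c-o(1))m\sqrt n$. Since $\Psi\le2n^{3/2}$, the phase takes $O(\sqrt n)$ rounds. Let $B'$ be the resulting set.

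*Phase 2.* While some member has score below $h_{|B|}(\alpha)$, remove one such member. This also increases $\Psi$, and the phase ends with a certified set.

Suppose Phase 2 makes $m'=\lceil n^{4/5}\rceil$ removals, and let $S$ consist of those nodes. Their scores at the times of removal sum to $\langle1_S,G1_{B'}\rangle-Y(S)$. By the removal rule, this sum is at most $m'\{h_{|B'|}(\alpha)+o(\sqrt n)\}$.

On the other hand, fewer than $m$ nodes of $S$ have score below $h_{|B'|}(\alpha/2)$ in $B'$. By (15), those nodes contribute $O(n^{5/4})$ in absolute value, and $|Y(S)|=O(n^{6/5}\sqrt{\log n})$. So the same sum is at least $m'\{h_{|B'|}(\alpha/2)-o(\sqrt n)\}$, a contradiction. Phase 2 therefore takes at most $m'$ rounds. ∎

### D.1 Proof of Theorem 5

Take $t^2=a_0/\alpha$, $\rho=J\bar\Phi(t)/4$ and $t_1=t-120/t$. If $a_0$ is large, (1) gives $\bar\Phi(t_1)\le e^{240}\bar\Phi(t)\le\alpha\rho/4$. Also $\frac23t-70/t\ge\frac23t_1+2/t_1$. So the output of Lemma 10 is a valid input to Lemma 11. The resulting certified set has at least $\rho^{3/2}n/(2t)\ge e^{-t^2}n$ nodes. Both procedures run in polynomial time. ∎

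### D.2 Proof of Corollary 6

On the event (15), $\bar z(B)=2Y(B)/k^{3/2}+o(1)$. The lower bound follows from Lemma 10 with $t=\tau(\rho)$, since $\tau(\rho)-\sqrt{2\log(1/\rho)}\to0$ as $\rho\to0$.

For the upper bound, take $\alpha=(3\log(1/\rho))^{-a}$ and $t_1=\tau(\alpha\rho/4)$. Again $t_1-\sqrt{2\log(1/\rho)}\to0$. For small $\rho$, a set that violates the bound is therefore a valid input to Lemma 11. Appending that procedure produces, in $o(n)$ rounds, a certified set with at least $\rho^2n$ nodes. The pair $(\alpha,\rho^2)$ satisfies the hypothesis of Corollary 3, so this has vanishing probability. ∎
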